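# Self-Dual Interpolation of Equilibrium Problems with Comparable Growth

Claude

*Autonomous unpublished manuscript*

Fenchel duality exchanges the robust and the optimistic counterpart of a family of equilibrium problems. We look for a way of combining two problems that commutes with duality. We work with real-valued saddle functions on finite-dimensional spaces, super coercive in both variables, and with pairs of comparable growth. In this class exactly one interpolation rule commutes with duality, restricts consistently to subintervals, is order preserving, continuous, affinely invariant and additive over independent problems, and preserves vanishing on the diagonal. It is given by an explicit formula involving two independent Brownian motions. No such rule exists on all pairs. As consequences we obtain weighted geometric means of quadratically coercive maximal monotone operators, a unique viscosity solution of the Cordero-Erausquin–Klartag equation for comparable convex data, and an interpolation of finite-dimensional real normed spaces with isometric duality and reiteration.

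**Keywords:** Equilibrium problems, Fenchel duality, Fitzpatrick transform, saddle functions, geometric mean, interpolation.

**2020 Mathematics Subject Classification:** 49J40, 47H05, 49N15, 46B70, 60H30.

## 1. Introduction

Given a Euclidean space $X$, a nonempty compact convex set $K\subseteq X$ and a bifunction $F:X\times X\to\mathbb R$ vanishing on the diagonal, the equilibrium problem of Blum and Oettli [8] reads

$$\text{(EP)}\qquad \text{find }\bar x\in K\text{ such that }F(\bar x,y)\ge0\quad\text{for all }y\in K.$$

When $F$ is a saddle function, that is, concave in $x$ and convex in $y$, Bianchi and Pini [7] associate to (EP) a dual equilibrium problem (DEP) on $X^*$. Its bifunction is

$$\Phi_F(x^*,y^*)=F^*(x^*,y^*)+i_K(x^*)-i_K(y^*),$$

where $i_K(x^*)=\min_{x\in K}\langle x^*,x\rangle$ and $F^*$ is the saddle conjugate of $F$. For a suitable parametric family, they show that the dual of the robust problem is the optimistic counterpart of the dual problems.

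Thus the worst case and the best case are exchanged by duality, as are the arithmetic and the harmonic mean. With each of these rules, the combined problem depends on whether the data are described in primal or in dual variables. We ask for a rule $F_0\#_tF_1$, $0\le t\le1$, that depends neither on this choice nor on coordinates and units. We also ask for *reiteration*: interpolating between two points of the path must give the same path again.

The question is already of interest for convex functions. The proximal average [5], its version for saddle functions [15] and the resolvent average of monotone operators [4] are self-dual, but they depend on a scalar product. The arithmetic–harmonic iteration of Asplund [2] and of Atteia and Raïssouli [3] needs no scalar product, but it defines only a midpoint. Milman and Rotem [19, 20] construct geometric means of convex bodies, including weighted ones, through limits along ultrafilters.

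For complex norms, Calderón's method [9] has the required properties. As a real substitute, Cordero-Erausquin and Klartag [10] considered the equation

$$u_{tt}=\tfrac12\big\langle (D_y^2u)^{-1}\nabla_yu_t,\nabla_yu_t\big\rangle, \tag{1}$$

whose smooth solutions are preserved by the Legendre transform. We do not know of an earlier general existence theorem for its Dirichlet problem.

Our main result, Theorem 3.2, answers the question for super coercive saddle functions of comparable growth in finite dimensions. It says that six axioms are satisfied by one and only one rule. The axioms concern all such saddle functions, and one of them requires that vanishing on the diagonal be preserved. Theorem 4.4 shows that the restriction on growth cannot be omitted.

The construction uses two independent Brownian motions. One moves the primal variable of the Fitzpatrick transform, the other moves the dual variable, and their sum decides whether $F_0$ or $F_1$ is evaluated. Fenchel duality then amounts to exchanging the two motions. This is a martingale analogue of the Keller–Dykhne duality for planar composites [17, 12], and the formula resembles the cell problems used to homogenize representative functions [14]. Deriving a differential inequality from monotonicity and invariance axioms is in the spirit of [1].

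Section 2 collects the preliminaries. In Section 3 we state the main theorem and construct the rule. Section 4 deals with uniqueness and with the growth condition. Section 5 treats equilibrium problems and monotone operators, and Section 6 treats convex functions and convex bodies.

## 2. Preliminaries

All state spaces are real and finite-dimensional, and the space $\{0\}$ is allowed. We denote by $\mathcal C(Z)$ the set of convex functions $\varphi:Z\to\mathbb R$ that are *super coercive*, i.e. $\varphi(z)/|z|\to+\infty$ as $|z|\to\infty$.

Conjugation is an order reversing bijection from $\mathcal C(Z)$ onto $\mathcal C(Z^*)$. Pointwise convergence of a sequence within $\mathcal C(Z)$ is locally uniform and is preserved by conjugation (see [23], Theorems 7.17, 11.8 and 11.34).

Let $\mathcal S(X,Y)$ be the set of functions $F:X\times Y\to\mathbb R$ such that $-F(\cdot,y)\in\mathcal C(X)$ and $F(x,\cdot)\in\mathcal C(Y)$ for all $x,y$. In particular, $\mathcal S(\{0\},Y)=\mathcal C(Y)$. As in [6, 7], the *Fitzpatrick transform* and the *dual* of $F$ are

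$$\varphi_F(y,x^*)=\sup_{x\in X}\big(\langle x^*,x\rangle+F(x,y)\big),\qquad F^*(x^*,y^*)=\big(\varphi_F(\cdot,x^*)\big)^*(y^*).$$

We call $F\in\mathcal S(X,X)$ an *equilibrium bifunction* if $F(x,x)=0$ for all $x$. The next proposition adapts standard facts to this class.

**Proposition 2.1.** *The map $F\mapsto\varphi_F$ is a bijection from $\mathcal S(X,Y)$ onto $\mathcal C(Y\times X^*)$. Both it and its inverse preserve order and pointwise convergence of sequences. Moreover:*

(i) *$F^*\in\mathcal S(X^*,Y^*)$ and $\varphi_{F^*}=\varphi_F^*$;*

(ii) *$F\in\mathcal S(X,X)$ is an equilibrium bifunction if and only if $\varphi_F$ and $\varphi_F^*$ both majorize the duality pairing.*

*Proof.* The function $\varphi_F$ is finite and convex. Biconjugation in $x$ gives the first of the following formulas, and the second follows from it:

$$F(x,y)=\inf_{x^*}\big(\varphi_F(y,x^*)-\langle x^*,x\rangle\big),\qquad \varphi_F^*(y^*,x)=\big(F(x,\cdot)\big)^*(y^*). \tag{2}$$

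Hence $\varphi_F^*$ is finite, and $\varphi_F\in\mathcal C(Y\times X^*)$. Conversely, given $\varphi\in\mathcal C(Y\times X^*)$, define $F$ by the first formula. Then $-F(\cdot,y)=\varphi(y,\cdot)^*$ and $F(x,\cdot)=(\varphi^*(\cdot,x))^*$, so $F\in\mathcal S(X,Y)$ and $\varphi_F=\varphi$. The assertions on order and convergence follow from those for conjugation, with $y$ fixed.

The saddle function $G$ that corresponds to $\varphi_F^*$ satisfies $G(x^*,\cdot)=(\varphi_F(\cdot,x^*))^*$. This proves (i). By (2), $\varphi_F$ majorizes the pairing exactly when $F\ge0$ on the diagonal, and $\varphi_F^*$ does so exactly when $F\le0$ there. This proves (ii). □

**Definition 2.2.** Two functions $\varphi_0,\varphi_1\in\mathcal C(Z)$ are *comparable* if there is $C\ge1$ such that

$$\varphi_i(z/C)\le\varphi_j(z)+C\qquad\text{for all }z\in Z,\ i,j\in\{0,1\}. \tag{3}$$

A function $\varphi\in\mathcal C(Z)$ has *quadratic growth* if $c|z|^2-1/c\le\varphi(z)\le(1+|z|^2)/c$ for some $c>0$. We use the same terms for saddle functions when they apply to the Fitzpatrick transforms.

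If (3) holds, it holds for the conjugates with the same constant. Quadratic growth is also preserved by conjugation. Two functions in $\mathcal C(Z)$ with bounded difference are comparable. So are two transforms that lie, up to additive constants, between positive multiples of $|y|^p+|x^*|^r$ for the same $p,r>1$. In particular, any two functions of quadratic growth are comparable.

Let $W=(W^1,W^2)$ be the standard planar Brownian motion on Wiener space, with its augmented filtration $(\mathcal F_s)$. By the martingale representation theorem ([21], Chapter V, Section 3), for every integrable random vector $\zeta$ the martingale $\zeta_s=\mathbb E[\zeta\mid\mathcal F_s]$ has the form

$$\zeta_s=\mathbb E\zeta+\int_0^s\xi\,dW^1+\int_0^s\eta\,dW^2,$$

with unique predictable, locally square integrable integrands. We say that $\zeta$ is of *type 1* if $\eta=0$, and of *type 2* if $\xi=0$.

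An integrable vector $\zeta=(\zeta',\zeta'')$ with values in a product $U\times V$ is *admissible* if $\zeta'$ is of type 1 and $\zeta''$ is of type 2. It is *co-admissible* if the types are reversed. Both properties are preserved by stopping. We use two further facts.

**(a)** The pairing of a martingale of type 1 with one of type 2 is a local martingale.

**(b)** Let $L$ be a continuous local martingale converging to $L_\infty$. If $L_s\le\mathbb E[R\mid\mathcal F_s]$ for an integrable $R$, then $L_\infty$ is integrable and $\mathbb EL_\infty\ge L_0$.

Fact (a) is Itô's product rule. Fact (b) holds because the nonnegative local martingale $\mathbb E[R\mid\mathcal F_s]-L_s$ is a supermartingale.

Finally, for $t\in[0,1]$ set

$$T_s=t+W^1_s+W^2_s,\qquad \tau=\inf\{s:T_s\notin(0,1)\},\qquad \varepsilon_t=T_\tau\in\{0,1\}.$$

Then $\mathbb E\varepsilon_t=t$ and $\mathbb E\tau=t(1-t)/2$. Since $\varepsilon_t$ is nondecreasing in $t$, we also have $\mathbb P(\varepsilon_t\ne\varepsilon_{t'})=|t-t'|$.

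## 3. A self-dual interpolation of saddle functions

**Definition 3.1.** An *interpolation rule* assigns to all spaces $X,Y$, every comparable pair $F_0,F_1\in\mathcal S(X,Y)$ and every $t\in[0,1]$ a function $F_t=[F_0,F_1]_t\in\mathcal S(X,Y)$. It takes the given values at $t=0,1$ and satisfies $[F,F]_t=F$. We consider the following axioms, each required whenever the pairs being interpolated are comparable.

**(A1)** *Duality.* $([F_0,F_1]_t)^*=[F_0^*,F_1^*]_t$.

**(A2)** *Reiteration.* $[F_a,F_b]_\lambda=F_{(1-\lambda)a+\lambda b}$ for $0\le a<b\le1$ and $\lambda\in[0,1]$.

**(A3)** *Order and continuity.* $[F_0,F_1]_t$ is nondecreasing in $F_0$ and $F_1$. It is sequentially continuous in $(t,F_0,F_1)$ for pointwise convergence.

**(A4)** *Affine invariance.* Let $\alpha:X'\to X$ and $\beta:Y'\to Y$ be affine bijections, let $\ell$ be affine, and let $c>0$ and $c_0,c_1\in\mathbb R$. If $G_i(x,y)=cF_i(\alpha x,\beta y)+\ell(x,y)+c_i$, then

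$$[G_0,G_1]_t(x,y)=cF_t(\alpha x,\beta y)+\ell(x,y)+(1-t)c_0+tc_1.$$

**(A5)** *Independent problems.* $[F_0\oplus G_0,F_1\oplus G_1]_t=[F_0,F_1]_t\oplus[G_0,G_1]_t$, where $(F\oplus G)((x,x'),(y,y'))=F(x,y)+G(x',y')$.

**(A6)** *Equilibrium.* If $F_0,F_1$ are equilibrium bifunctions, so is $F_t$.

For $Z=U\times V$ and any $\varphi_0,\varphi_1\in\mathcal C(Z)$, define

$$\varphi_t(z)=(\varphi_0\#_t\varphi_1)(z)=\inf\big\{\mathbb E\,\varphi_{\varepsilon_t}(\zeta):\ \zeta\text{ bounded and admissible},\ \mathbb E\zeta=z\big\}. \tag{4}$$

The bounded admissible vectors form a linear space containing the constants. Hence $\varphi_t$ is convex. Jensen's inequality and the choice $\zeta=z$ give

$$\psi\le\varphi_t\le(1-t)\varphi_0+t\varphi_1\qquad\text{for every convex }\psi\le\min(\varphi_0,\varphi_1). \tag{5}$$

Taking $\psi=(\max(\varphi_0^*,\varphi_1^*))^*$ shows that $\varphi_t\in\mathcal C(Z)$. Jensen's inequality also shows that (4) has the right values at $t=0,1$, and that $\varphi\#_t\varphi=\varphi$. Replacing $W$ by $-W$ gives

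$$\varphi_0\#_t\varphi_1=\varphi_1\#_{1-t}\varphi_0. \tag{6}$$

For $F_0,F_1\in\mathcal S(X,Y)$ we take $U=Y$ and $V=X^*$. We define $F_0\#_tF_1$ as the saddle function whose Fitzpatrick transform is $\varphi_{F_0}\#_t\varphi_{F_1}$.

**Theorem 3.2.** *On comparable pairs, $\#$ is the unique interpolation rule satisfying* (A1)–(A6). *Its restriction to convex functions, that is, to $X=\{0\}$, is the unique rule on that class satisfying* (A1)–(A4).

In this section we prove that $\#$ satisfies the axioms. We first compute the conjugate of (4).

**Lemma 3.3.** *For arbitrary $\varphi_0,\varphi_1\in\mathcal C(Z)$,*

$$\varphi_t^*(z^*)=\min\big\{\mathbb E\,\varphi^*_{\varepsilon_t}(\zeta^*):\ \zeta^*\text{ integrable and co-admissible},\ \mathbb E\zeta^*=z^*\big\}.$$

*The same formula holds with "admissible" in place of "co-admissible".*

*Proof.* Let $\mathcal A\subseteq L^\infty$ be the space of bounded admissible vectors, and let $I(\zeta)=\mathbb E\varphi_{\varepsilon_t}(\zeta)$. The functional $I$ is finite, convex and continuous on $L^\infty$. By the Fenchel duality theorem,

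$$\varphi_t^*(z^*)=\sup_{\zeta\in\mathcal A}\big(\mathbb E\langle z^*,\zeta\rangle-I(\zeta)\big)=\min\{I^*(\zeta^*):\ \zeta^*\in(L^\infty)^*,\ \zeta^*-z^*\in\mathcal A^\perp\}.$$

Since $I$ is finite everywhere, Theorem 1 in [22] gives $I^*=+\infty$ outside $L^1$, and $I^*(\zeta^*)=\mathbb E\varphi^*_{\varepsilon_t}(\zeta^*)$ on $L^1$. It remains to show that $N=(N',N'')\in L^1$ annihilates $\mathcal A$ if and only if it is co-admissible with mean zero.

Suppose that $N$ has these two properties. Stop its martingale at times $\sigma_n\uparrow\infty$ that make it bounded. By (a), each $N_{\sigma_n}$ annihilates $\mathcal A$, and $N_{\sigma_n}\to N$ in $L^1$.

Conversely, let $N$ annihilate $\mathcal A$. Testing with constants gives $\mathbb EN=0$. Let $\xi$ be the $dW^1$-integrand of $N'$, identify $U^*$ with $U$, and put $M_s=\int_0^s\xi\,dW^1$. Choose bounded stopping times $\sigma_n\uparrow\infty$ that make both martingales bounded. Then $(M_{\sigma_n},0)\in\mathcal A$, so

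$$0=\mathbb E\langle N',M_{\sigma_n}\rangle=\mathbb E\langle N'_{\sigma_n},M_{\sigma_n}\rangle=\mathbb E\int_0^{\sigma_n}|\xi_s|^2\,ds.$$

Thus $N'$ is of type 2. In the same way, $N''$ is of type 1.

Finally, exchanging $W^1$ and $W^2$ preserves Wiener measure and $\varepsilon_t$, and it exchanges admissible and co-admissible vectors. □

The minimum in Lemma 3.3 is over integrable vectors, whereas (4) uses bounded ones. Comparability removes this difference.

**Proposition 3.4.** *Let $\varphi_0,\varphi_1$ be comparable. Then $(\varphi_0\#_t\varphi_1)^*=\varphi_0^*\#_t\varphi_1^*$, and*

$$\varphi_t(z)=\min\big\{\mathbb E\,\varphi_{\varepsilon_t}(\zeta):\ \zeta\text{ integrable and admissible},\ \mathbb E\zeta=z\big\}. \tag{7}$$

*Proof.* Let $\zeta$ be integrable and admissible, with mean $z$ and $\mathbb E\varphi_{\varepsilon_t}(\zeta)<\infty$. Given $z^*$, let $\zeta^*$ be a co-admissible minimizer in Lemma 3.3. By (3) and its conjugate version,

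$$R=C^2\big(\varphi_0(\zeta/C)+\varphi_0^*(\zeta^*/C)\big)$$

is integrable. The Fenchel and Jensen inequalities give $\langle\zeta_s^*,\zeta_s\rangle\le\mathbb E[R\mid\mathcal F_s]$. Therefore, by (a) and (b),

$$\langle z^*,z\rangle\le\mathbb E\langle\zeta^*,\zeta\rangle\le\mathbb E\varphi_{\varepsilon_t}(\zeta)+\varphi_t^*(z^*).$$

As $z^*$ is arbitrary, $\varphi_t(z)\le\mathbb E\varphi_{\varepsilon_t}(\zeta)$. So the infimum in (4) does not change when integrable vectors are allowed.

The same holds for the comparable pair $\varphi_0^*,\varphi_1^*$. The second form of Lemma 3.3 now reads $\varphi_t^*=\varphi_0^*\#_t\varphi_1^*$. Applying that lemma to the conjugate pair shows that the minimum in (7) is attained. □

**Proposition 3.5.** *Let $\varphi_0,\varphi_1$ be comparable, let $0\le a<b\le1$, and let $t=(1-\lambda)a+\lambda b$ with $\lambda\in[0,1]$. Then $\varphi_a,\varphi_b$ are comparable and $\varphi_a\#_\lambda\varphi_b=\varphi_t$.*

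*Proof.* Put $\Theta=\max(\varphi_0,\varphi_1)$. By (3) and (5), $\varphi_r(z/C)\le\Theta(z/C)\le\varphi_{r'}(z)+C$ for all $r,r'\in[0,1]$. This proves comparability.

Let $\sigma$ be the exit time of $T$ from $(a,b)$. Brownian scaling preserves the two types, so

$$(\varphi_a\#_\lambda\varphi_b)(z)=\inf\{\mathbb E\varphi_{T_\sigma}(\zeta):\ \zeta\text{ bounded and admissible},\ \mathbb E\zeta=z\}.$$

By Jensen's inequality we may replace $\zeta$ by $\zeta_\sigma$, and so assume that $\zeta$ is $\mathcal F_\sigma$-measurable. Fix such a $\zeta$ and $\delta>0$.

For bounded $M$ and $r\in\{a,b\}$, the function $v\mapsto\mathbb E\varphi_{\varepsilon_r}(v+M)-\varphi_r(v)$ is continuous. By compactness, the range of $\zeta$ is covered by finitely many disjoint Borel sets $B_k$ for which there are bounded admissible vectors $M^{k,r}$ of mean zero with

$$\mathbb E\varphi_{\varepsilon_r}(v+M^{k,r})\le\varphi_r(v)+\delta\qquad(v\in B_k,\ r\in\{a,b\}).$$

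The Brownian motion $\widehat W=W_{\sigma+\cdot}-W_\sigma$ is independent of $\mathcal F_\sigma$. Set

$$\widehat\zeta=\zeta+\sum_{k,r}\mathbf 1_{\{\zeta\in B_k,\ T_\sigma=r\}}\,M^{k,r}(\widehat W).$$

The added terms are stochastic integrals over $(\sigma,\infty)$ of the required types. Hence $\widehat\zeta$ is bounded and admissible, with mean $z$. On $\{T_\sigma=r\}$ we have $\varepsilon_t=\varepsilon_r(\widehat W)$. Conditioning on $\mathcal F_\sigma$ gives

$$\varphi_t(z)\le\mathbb E\varphi_{\varepsilon_t}(\widehat\zeta)\le\mathbb E\varphi_{T_\sigma}(\zeta)+\delta.$$

Thus $\varphi_t\le\varphi_a\#_\lambda\varphi_b$. The same inequality for the conjugate pair, together with Proposition 3.4, gives $\varphi_t^*\le(\varphi_a\#_\lambda\varphi_b)^*$. Conjugating yields the reverse inequality. □

*Proof of Theorem 3.2: existence.* Axioms (A1) and (A2) follow from Propositions 2.1, 3.4 and 3.5. Monotonicity and (A5) are immediate from (4).

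For continuity, let $(t_n,\varphi_0^n,\varphi_1^n)\to(t,\varphi_0,\varphi_1)$, where each pair, including the limit, is comparable. For bounded $\zeta$ we have $\mathbb E\varphi^n_{\varepsilon_{t_n}}(\zeta)\to\mathbb E\varphi_{\varepsilon_t}(\zeta)$. Hence $\limsup\varphi^n_{t_n}\le\varphi_t$. The same argument for the conjugate pairs and Proposition 3.4 give $\limsup(\varphi^n_{t_n})^*\le\varphi_t^*$. By the Fenchel inequality,

$$\liminf\varphi^n_{t_n}(z)\ge\sup_{z^*}\big(\langle z^*,z\rangle-\varphi_t^*(z^*)\big)=\varphi_t(z).$$

A change of variables in the definition of $\varphi_F$ and in (2) shows that the operations in (A4) correspond exactly to the operations

$$\varphi_i(y,x^*)\longmapsto c\,\varphi_i(\beta y,\gamma x^*)+\ell'(y,x^*)+c_i. \tag{8}$$

Here $\beta,\gamma$ are affine bijections and $\ell'$ is affine, all independent of $i$. The maps $\beta,\gamma$ preserve types, and $\mathbb Ec_{\varepsilon_t}=(1-t)c_0+tc_1$. This proves (A4).

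Finally, let $Z=X\times X^*$. By (a), every bounded admissible vector satisfies $\mathbb E\langle\zeta'',\zeta'\rangle=\langle\mathbb E\zeta'',\mathbb E\zeta'\rangle$. So if $\varphi_0,\varphi_1$ majorize the pairing, then $\varphi_t$ does. The same applies to the conjugates, and (A6) follows from Propositions 2.1(ii) and 3.4. □

## 4. Uniqueness and the growth condition

We show that every path allowed by the axioms satisfies a family of linear differential inequalities, and that these force it to lie below (4). Duality then gives equality. The case $Z=\{0\}$ is settled by (A4), so assume $Z=U\times V\ne\{0\}$.

For $\xi\in U$ and $\eta\in V$, let $e_1=(1,\xi,0)$ and $e_2=(1,0,\eta)$ in $\mathbb R\times Z$, and put

$$\mathcal L_{\xi,\eta}=\partial_{e_1}^2+\partial_{e_2}^2.$$

A continuous function $u(t,z)$ on $(0,1)\times Z$ is a *subsolution* if the following holds: whenever $\chi$ is smooth and $u-\chi$ has a local maximum at a point, $\mathcal L_{\xi,\eta}\chi\ge0$ at that point for all $\xi,\eta$. The *sections* of $u$ are the functions $(a,b)\mapsto u\big((t,z)+ae_1+be_2\big)$.

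**Lemma 4.1.** (i) *A continuous function is a subsolution if and only if all its sections are subharmonic. The same holds over any open subinterval of $(0,1)$.*

(ii) *Let $u$ be a subsolution, continuous on $[0,1]\times Z$, with $u(i,\cdot)\le\varphi_i\in\mathcal C(Z)$ for $i=0,1$. Then $u(t,\cdot)\le\varphi_0\#_t\varphi_1$.*

*Proof.* (i) Sufficiency follows from the sub-mean value inequality. For necessity we may assume $(\xi,\eta)\ne0$, since the remaining case follows by a limit. Choose affine coordinates $(a,b,\theta)$ in which the plane of the section is $\{\theta=0\}$ and $\mathcal L_{\xi,\eta}=\partial_a^2+\partial_b^2$.

Suppose that the section is not subharmonic. Then there are a closed disc $D$ and a harmonic polynomial $H(a,b)$ such that $u(\cdot,\cdot,0)-H$ is larger at the centre of $D$ than anywhere on $\partial D$. For small $\rho,\delta>0$ and large $k$, the function

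$$u-H+\delta(a^2+b^2)-k|\theta|^2$$

attains its maximum over $D\times\{|\theta|\le\rho\}$ at an interior point. The corresponding test function has $\mathcal L_{\xi,\eta}\chi=-4\delta$, a contradiction.

(ii) Let $0<t<1$. A mollification $u^\delta$ of $u$ has subharmonic sections, so $\mathcal L_{\xi,\eta}u^\delta\ge0$ on $(\delta,1-\delta)\times Z$ for all $\xi,\eta$. Let $\zeta$ be bounded and admissible, with mean $z$ and integrands $\xi_s,\eta_s$. Then

$$d(T_s,\zeta_s)=(1,\xi_s,0)\,dW_s^1+(1,0,\eta_s)\,dW_s^2.$$

By Itô's formula, $u^\delta(T_s,\zeta_s)$ has drift $\frac12\mathcal L_{\xi_s,\eta_s}u^\delta\ge0$. For $\delta<\rho<\min(t,1-t)$, it is therefore a bounded submartingale until $T$ leaves $(\rho,1-\rho)$. Letting $\delta\to0$ and then $\rho\to0$, we obtain

$$u(t,z)\le\mathbb E\,u(\varepsilon_t,\zeta_\tau)\le\mathbb E\varphi_{\varepsilon_t}(\zeta_\tau)\le\mathbb E\varphi_{\varepsilon_t}(\zeta).\qquad\square$$

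In the next two lemmas, $[\cdot,\cdot]$ is any rule satisfying (A1)–(A6), or any rule on convex functions satisfying (A1)–(A4). We use the same symbol for the induced rule on Fitzpatrick transforms.

**Lemma 4.2.** *If $\varphi_0,\varphi_1$ are quadratic polynomials with the same positive definite quadratic part, then $[\varphi_0,\varphi_1]_t=\varphi_0\#_t\varphi_1$.*

*Proof.* The corresponding saddle functions are quadratic polynomials in $v=(x,y)$ with a common quadratic part $Q$. The form $Q$ is negative definite on $X$ and positive definite on $Y$, hence nondegenerate. By (A4) it suffices to consider the pair $Q,\ Q(\cdot-h)$. Since $\#$ also satisfies the axioms, it is enough to deduce from them that

$$G_t:=[Q,Q(\cdot-h)]_t=Q(\cdot-th)+\tfrac12t(1-t)Q(h). \tag{9}$$

Write $Q(v+k)=Q(v)+B(v,k)+Q(k)$ with $B$ bilinear. For $i=0,1$,

$$Q(v+k-ih)=Q(v-ih)+B(v,k)+Q(k)-iB(h,k).$$

Applying (A4) to each side gives $G_t(v+k)=G_t(v)+B(v-th,k)+Q(k)$. Taking $v=th$, we find $G_t=Q(\cdot-th)+\kappa(Q,h)$ for a constant $\kappa(Q,h)$, with $t$ fixed.

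Suppose first that $Q$ is *standard*, i.e. $Q(x,y)=\frac12(|y|^2-|x|^2)$. Identify each space with its dual, as (A4) permits. Then $Q^*=Q$ and $Q(\cdot-h)^*=Q(\cdot+h)-Q(h)$. Axioms (A1) and (A4) give

$$-t^2Q(h)-\kappa(Q,h)=\kappa(Q,-h)-tQ(h).$$

Also $\kappa(Q,-h)=\kappa(Q,h)$ by (A4), and (9) follows. When $X=\{0\}$, every $Q$ is standard in suitable coordinates, so that case is complete.

In general, choose nonzero spaces $X',Y'$ with $\dim(X\times X')=\dim(Y\times Y')=n$. Let $Q'$ be the standard form on $X'\times Y'$, and choose $h'$ with $Q'(h')=-Q(h)$. The form $\widetilde Q=Q\oplus Q'$ has signature $(n,n)$ and vanishes at $\widetilde h=(h,h')$. Hence $\widetilde h$ lies in an $n$-dimensional subspace $L$ on which $\widetilde Q$ vanishes.

Since $\widetilde Q$ is definite on $X\times X'$ and on $Y\times Y'$, the subspace $L$ is the graph of an isomorphism between these spaces. By (A4) we may take $L$ to be the diagonal. Both $\widetilde Q$ and $\widetilde Q(\cdot-\widetilde h)$ vanish on $L$, so (A6) gives $\kappa(\widetilde Q,\widetilde h)=0$. By (A5),

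$$\kappa(Q,h)=-\kappa(Q',h')=\tfrac12t(1-t)Q(h).\qquad\square$$

**Lemma 4.3.** *If $\varphi_0,\varphi_1$ are comparable, then $u(t,z)=[\varphi_0,\varphi_1]_t(z)$ is a subsolution, continuous on $[0,1]\times Z$.*

*Proof.* Continuity follows from (A3) and convexity in $z$. Assume first that $\varphi_0,\varphi_1$ have quadratic growth. By monotonicity and $[\varphi,\varphi]_t=\varphi$, so does every $u(t,\cdot)$.

Let $u-\chi$ have a local maximum, equal to zero, at $p=(t_0,z_0)$ with $0<t_0<1$. For small $r>0$ and $|s|\le\frac12$, put

$$u_r(s,z)=r^{-2}\big(u(t_0+rs,z_0+rz)-\chi(p)-rD\chi(p)(s,z)\big).$$

By (A2), and by (A4) in the form (8),

$$\big[u_r(-\tfrac12,\cdot),u_r(\tfrac12,\cdot)\big]_{1/2}(0)=u_r(0,0)=0.$$

Fix $\delta>0$ and consider the quadratic form

$$R(s,z)=\tfrac12D^2\chi(p)[(s,z),(s,z)]+\delta|z|^2.$$

Since $u(t_0,\cdot)$ is convex, $R(0,\cdot)$ is positive definite. Moreover $\limsup_{r\to0}u_r\le R$ pointwise. Hence the functions $\max\big(u_r(\pm\frac12,\cdot),R(\pm\frac12,\cdot)\big)$, which have quadratic growth, converge pointwise to $R(\pm\frac12,\cdot)$. By (A3) and Lemma 4.2,

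$$0\le\big(R(-\tfrac12,\cdot)\,\#_{1/2}\,R(\tfrac12,\cdot)\big)(0).$$

Use $\zeta=(W_\tau^1\xi,W_\tau^2\eta)$ in (7). Since $\varepsilon_{1/2}-\frac12=W^1_\tau+W^2_\tau$, we get

$$0\le\mathbb E\,R(W^1_\tau e_1+W^2_\tau e_2)=\mathbb E\tau\,\big(R(e_1)+R(e_2)\big).$$

Letting $\delta\to0$ gives $\mathcal L_{\xi,\eta}\chi(p)\ge0$.

For a general comparable pair, the functions

$$\varphi_i^n(z)=\min_v\big(\varphi_i(v)+n|z-v|^2\big)+|z|^2/n$$

have quadratic growth and converge to $\varphi_i$. By (A3) and convexity in $z$, their interpolations converge to $u$ locally uniformly. Subharmonicity of the sections passes to the limit. □

*Proof of Theorem 3.2: uniqueness.* Lemmas 4.3 and 4.1(ii) give $[\varphi_0,\varphi_1]_t\le\varphi_0\#_t\varphi_1$ for every comparable pair. Apply this to $\varphi_0^*,\varphi_1^*$ and take conjugates. Since both rules satisfy (A1), the reverse inequality follows. □

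We now show that a growth condition is needed. The obstruction is a Lavrentiev phenomenon, similar to the one found by Zhikov [24] for checkerboard composites.

**Theorem 4.4.** *No rule defined on all pairs of real-valued super coercive convex functions satisfies* (A1)–(A4) *for all pairs. Consequently, no such rule exists on all pairs in the classes $\mathcal S(X,Y)$.*

*Proof.* Such a rule agrees with $\#$ on comparable pairs, by Theorem 3.2. Given any $f_0,f_1\in\mathcal C(Y)$, the functions $f_i^n=\max(f_i,f_0-n,f_1-n)$ differ by at most $n$, so they are comparable. They decrease to $f_i$. By (A3),

$$[f_0,f_1]_t=\lim_n f_0^n\#_tf_1^n\ge f_0\#_tf_1.$$

Take $Y=\mathbb R$, $f_1(y)=y^4/4$ and $f_0=f_1^*\ge0$. The function $u(t,y)=t^3y^4/4$ is a subsolution, because

$$2u_{tt}+2\xi u_{ty}+\xi^2u_{yy}=3ty^2(y+t\xi)^2\ge0.$$

By Lemma 4.1(ii) and (6), both $g=[f_0,f_1]_{1/2}$ and $[f_1,f_0]_{1/2}$ majorize $y^4/32$. By (A1) the second function is $g^*$. This is impossible, since $g\ge y^4/32$ implies $g^*(y)=O(|y|^{4/3})$. □

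## 5. Interpolated equilibrium problems and monotone operators

We first record what the construction gives for (EP) and (DEP).

**Corollary 5.1.** *Let $F_0,F_1\in\mathcal S(X,X)$ be comparable equilibrium bifunctions, let $F_t=F_0\#_tF_1$, and let $K$ be nonempty, compact and convex.*

(i) *The problem* (EP) *for $F_t$ and its dual are solvable, and the dual has bifunction*

$$\Phi_{F_t}(x^*,y^*)=(F_0^*\#_tF_1^*)(x^*,y^*)+i_K(x^*)-i_K(y^*).$$

(ii) *If $G,H$ are real-valued saddle functions with $G\le F_i\le H$ for $i=0,1$, then $G\le F_t\le H$.*

(iii) *Identify $X^*$ with $X$. If $F_1=F_0^*$, then $F_t^*=F_{1-t}$ and $F_{1/2}(x,y)=\frac12(|y|^2-|x|^2)$.*

*Proof.* By Theorem 4.1 in [7], both problems are solvable for a real-valued saddle function that vanishes on the diagonal and is bounded above in $x$ for some $y\in K$. This applies to $F_t$, and the formula in (i) follows from (A1).

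Part (ii) follows from (5) and the first formula in (2), which holds for every real-valued saddle function. In (iii), (A1) and (6) give $F_t^*=F_{1-t}$. Thus $\varphi_{F_{1/2}}$ equals its conjugate, and so it equals $\frac12|\cdot|^2$. □

By (ii), the path lies above the robust bifunction $\min(F_0,F_1)$ whenever the latter is a saddle function. Likewise, it lies below the optimistic bifunction $\max(F_0,F_1)$ whenever that is one.

**Remark 5.2.** The midpoint also combines finitely many equilibrium bifunctions $G_j$ of quadratic growth, with probability weights $w_j$. Both $\varphi_F$ and $\varphi_F^*$ depend convexly on $F$, so convex combinations preserve quadratic growth. By (A1), (A6) and (6),

$$\Big(\sum_jw_jG_j\Big)\ \#_{1/2}\ \Big(\sum_jw_jG_j^*\Big)^*$$

is an equilibrium bifunction whose dual is the same expression formed from the $G_j^*$. For matrices, this device appears in [18].

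The *diagonal operator* of an equilibrium bifunction $F$ is

$$A_F(x)=\partial(-F(\cdot,x))(x)=\{x^*:\varphi_F(x,x^*)=\langle x^*,x\rangle\}.$$

It is maximal monotone, as is the case for every continuous saddle function vanishing on the diagonal [16]. The solutions of (EP) are the zeros of $A_F+\partial\delta_K$, where $\delta_K$ is the indicator function of $K$ (see [7], Section 4).

Many bifunctions have the same diagonal operator. The next result shows that the interpolated solution sets do not depend on which comparable representatives are used.

**Theorem 5.3.** *Let $F_0,F_1$ be comparable equilibrium bifunctions, and put $A_i=A_{F_i}$. Then $x^*\in A_{F_t}(x)$ if and only if there is an integrable admissible vector $(\zeta',\zeta'')$ with mean $(x,x^*)$ such that*

$$\zeta''\in A_{\varepsilon_t}(\zeta')\ \text{ almost surely},\qquad\mathbb E\langle\zeta'',\zeta'\rangle\le\langle x^*,x\rangle. \tag{10}$$

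*In particular, $A_0\#_tA_1:=A_{F_t}$ depends only on $A_0$, $A_1$ and $t$.*

*Proof.* Write $\varphi_t=\varphi_{F_t}$, $z=(x,x^*)$ and $q(z)=\langle x^*,x\rangle$. If (10) holds, then by (A6) and (7),

$$q(z)\le\varphi_t(z)\le\mathbb E\varphi_{\varepsilon_t}(\zeta)=\mathbb Eq(\zeta)\le q(z).$$

Conversely, let $\varphi_t(z)=q(z)$, and let $\zeta$ be a minimizer in (7). By (3), $\varphi_0(\zeta/C)$ is integrable, and

$$q(\zeta_s)=C^2q(\zeta_s/C)\le C^2\,\mathbb E[\varphi_0(\zeta/C)\mid\mathcal F_s].$$

By (a) and (b), $q(z)\le\mathbb Eq(\zeta)\le\mathbb E\varphi_{\varepsilon_t}(\zeta)=q(z)$. Equality holds throughout, which gives (10). □

Call a maximal monotone operator *quadratically coercive* if, for some $c>0$,

$$\langle x^*,x\rangle\ge c(|x|^2+|x^*|^2)-1/c\qquad\text{on its graph}.$$

Every everywhere defined, strongly monotone Lipschitz operator has this property.

**Corollary 5.4.** *Any two quadratically coercive maximal monotone operators are joined by the path $A_t=A_0\#_tA_1$, which stays in this class. For $0\le a<b\le1$ and $\lambda\in[0,1]$,*

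$$A_t^{-1}=A_0^{-1}\#_tA_1^{-1},\qquad A_a\#_\lambda A_b=A_{(1-\lambda)a+\lambda b}.$$

*If $X^*$ is identified with $X$, then $A_0\#_{1/2}A_0^{-1}$ is the identity.*

*Proof.* Let $A$ be such an operator. Its Fitzpatrick function

$$h_A(y,x^*)=\sup_{v^*\in A(v)}\big(\langle x^*,v\rangle+\langle v^*,y\rangle-\langle v^*,v\rangle\big)$$

majorizes the pairing $q$ and equals it exactly on the graph of $A$ (see [13]). Coercivity gives $h_A(z)\le|z|^2/(4c)+1/c$. Hence $\varphi=\max(h_A,\ c|\cdot|^2-1/c)$ has quadratic growth and equals $q$ exactly on the graph.

Restricting the supremum that defines $\varphi^*$ to the graph gives $\varphi^*(y^*,x)\ge h_A(x,y^*)\ge\langle y^*,x\rangle$. By Proposition 2.1, $A=A_F$ for an equilibrium bifunction $F$ of quadratic growth. Conversely, the diagonal operator of such a bifunction is quadratically coercive, because $q=\varphi_F$ on its graph.

If $x^*\in A_F(x)$, then $(x,x^*)$ minimizes $\varphi_F-q$. Hence $(x^*,x)\in\partial\varphi_F(x,x^*)$, and so $\varphi_F^*(x^*,x)=\langle x^*,x\rangle$. By symmetry, $A_{F^*}=A_F^{-1}$. The assertions now follow from Theorems 3.2 and 5.3 and Corollary 5.1(iii). □

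**Example 5.5.** Let $A_0,A_1$ be real matrices with positive definite symmetric parts. Then

$$A_0\#_tA_1=A_0(A_0^{-1}A_1)^t.$$

This is the usual weighted geometric mean in the symmetric case, and Drury's mean [11] for $t=\frac12$ in general.

To verify the formula, note that $A_0^{-1}A_1$ has no eigenvalue in $(-\infty,0]$. Let $L$ be its principal logarithm and put $B_r=A_0e^{rL}$. For $0<r<1$,

$$B_r=\frac{\sin\pi r}{\pi}\int_0^\infty\lambda^{r-1}(A_0^{-1}+\lambda A_1^{-1})^{-1}\,d\lambda,$$

so every $B_r$ with $0\le r\le1$ has positive definite symmetric part. The local martingales

$$\zeta_s'=e^{-LW_s^1-sL^2/2}x,\qquad\zeta_s''=B_t\,e^{LW_s^2-sL^2/2}x$$

satisfy $\zeta''_s=B_{T_s}\zeta'_s$. Up to time $\tau$, their pairing is a local martingale that dominates $c(|\zeta_s'|^2+|\zeta_s''|^2)$ for some $c>0$. It is therefore a supermartingale, and the stopped processes are $L^2$-bounded martingales. Thus $(\zeta_\tau',\zeta_\tau'')$ satisfies (10), and $B_tx\in(A_0\#_tA_1)(x)$ for all $x$. Since $B_t$ is maximal monotone, the two operators coincide.

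## 6. The case of optimization problems

Let $f_0,f_1\in\mathcal C(Y)$ be comparable, and put $f_t=f_0\#_tf_1$. The Fitzpatrick transform of $F_i(x,y)=f_i(y)-f_i(x)$ is $f_i(y)+f_i^*(x^*)$. By (4), the symmetry between $W^1$ and $W^2$, and Proposition 3.4,

$$(F_0\#_tF_1)(x,y)=f_t(y)-f_t(x).$$

So optimization problems are interpolated by optimization problems.

For convex functions, the operators of Section 4 reduce to

$$\mathcal L_\xi\chi=2\chi_{tt}+2\langle\nabla_y\chi_t,\xi\rangle+\langle D_y^2\chi\,\xi,\xi\rangle.$$

If $D_y^2\chi$ is positive definite, then $\min_\xi\mathcal L_\xi\chi=2\mathcal E(\chi)$, where

$$\mathcal E(\chi)=\chi_{tt}-\tfrac12\langle(D_y^2\chi)^{-1}\nabla_y\chi_t,\nabla_y\chi_t\rangle.$$

Let $u$ be continuous on $[0,1]\times Y$, with $u(t,\cdot)\in\mathcal C(Y)$ for all $t$. We call $u$ a *viscosity solution* of (1) if, for every smooth $\chi$ with $D^2_y\chi$ positive definite near the point considered,

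- $\mathcal E(\chi)\ge0$ at interior local maxima of $u-\chi$, and
- $\mathcal E(\chi)\le0$ at interior local minima of $u-\chi$.

**Theorem 6.1.** *For comparable $f_0,f_1\in\mathcal C(Y)$, the function $(t,y)\mapsto f_t(y)$ is the unique viscosity solution of* (1), *in this sense, with boundary values $f_0,f_1$.*

*Proof.* The first condition is equivalent to $u$ being a subsolution. Indeed, a test function touching $u$ from above at $(t_0,y_0)$ has positive semidefinite Hessian in $y$ there, and we may add $\delta|y-y_0|^2$ to it. We claim that the second condition for $u$ is equivalent to the first condition for $u^*$, the conjugate in $y$.

Let $\chi^*$ be the local Legendre transform of $\chi$ in $y$, and put $H=D_y^2\chi$. At corresponding points,

$$D^2\chi^*=H^{-1},\qquad\nabla\chi_t^*=-H^{-1}\nabla\chi_t,\qquad\chi^*_{tt}=-\chi_{tt}+\langle H^{-1}\nabla\chi_t,\nabla\chi_t\rangle.$$

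Hence $\mathcal E(\chi^*)=-\mathcal E(\chi)$, which is the invariance noted in [10].

Suppose that $\chi$ touches $u^*$ from above at a point. Then $\nabla\chi$ is the gradient of $u^*(t,\cdot)$ there, and restricting the supremum in $u=u^{**}$ shows that $\chi^*$ touches $u$ from below.

Conversely, let $\chi$ touch $u$ from below at $(t_0,y_0)$, and put $y_0^*=\nabla_y\chi(t_0,y_0)$. For $(t,y^*)$ near $(t_0,y_0^*)$, the concave function $\langle y^*,\cdot\rangle-u(t,\cdot)$ is larger at $y_0$ than on a fixed small sphere around $y_0$. Its supremum is therefore attained inside that sphere, and $\chi^*$ touches $u^*$ from above. This proves the claim.

Thus $u$ is a viscosity solution exactly when $u$ and $u^*$ are both subsolutions. By Lemma 4.3 and (A1), this holds for $u(t,\cdot)=f_t$. For any solution, Lemma 4.1(ii) and (A1) give $u(t,\cdot)\le f_t$ and $u^*(t,\cdot)\le f_t^*$. Hence $u(t,\cdot)=f_t$. □

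Finally, let $K_0,K_1\subset Y$ be convex bodies with the origin in their interiors, and let $f_i=\frac12\gamma_{K_i}^2$, where $\gamma_K$ denotes the gauge of $K$. By (A4) and (5), $f_t$ is positively homogeneous of degree two and positive away from the origin. Hence $f_t=\frac12\gamma_{K_t}^2$ for a convex body $K_t=K_0\#_tK_1$.

**Theorem 6.2.** *For convex bodies with the origin in their interiors, the following hold.*

(i) *$(K_0\#_tK_1)^\circ=K_0^\circ\#_tK_1^\circ$, and $K_0\#_{1/2}K_0^\circ$ is the Euclidean unit ball.*

(ii) *$K_a\#_\lambda K_b=K_{(1-\lambda)a+\lambda b}$ for all $a,b,\lambda\in[0,1]$.*

(iii) *$(c_0K_0)\#_t(c_1K_1)=c_0^{1-t}c_1^t\,K_t$ for $c_0,c_1>0$.*

(iv) *If $L$ is linear and $LK_i\subseteq c_iK_i'$ with $c_i>0$ for $i=0,1$, then $LK_t\subseteq c_0^{1-t}c_1^t\,K_t'$.*

*Proof.* Parts (i) and (ii) follow from (A1), (A2) and (6), since $(\frac12\gamma_K^2)^*=\frac12\gamma_{K^\circ}^2$.

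For (iii), by (A4) it suffices to prove $f_0\#_t(e^cf_1)=e^{ct}f_t$ for $c\in\mathbb R$. Let $v(t,y)$ be the average of $f_{t-s}(gy)$ against a smooth probability density supported on pairs $(s,g)$ with $s$ near $0$ and the matrix $g$ near the identity. On a slightly smaller interval of $t$, the function $v$ has subharmonic sections, is positively homogeneous of degree two in $y$, and is smooth for $y\ne0$.

Euler's identities $\langle\nabla v,y\rangle=2v$, $\langle\nabla v_t,y\rangle=2v_t$ and $D^2v\,y=\nabla v$ give, at each point with $y\neq0$,

$$\mathcal L_\xi(e^{ct}v)=e^{ct}\,\mathcal L_{\xi+cy}\,v\ge0.$$

At a point with $y=0$, any test function touching $e^{ct}v$ from above has a local minimum, so it also satisfies $\mathcal L_\xi\chi\ge0$. Thus $e^{ct}v$ is a subsolution.

Shrinking the support of the density and using Lemma 4.1(i), we find that $e^{ct}f_t$ is a subsolution. Lemma 4.1(ii) gives $e^{ct}f_t\le f_0\#_t(e^cf_1)$. Applying this to the pair $f_0,\ e^cf_1$ with $-c$ in place of $c$ gives equality.

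By (iii), it suffices to prove (iv) for $c_0=c_1=1$. In that case $f_i'\circ L\le f_i$, where $f_i'=\frac12\gamma_{K_i'}^2$. Since $L$ preserves type 1, formula (4) gives $f_t'\circ L\le f_t$. □

If $K_0,K_1$ are symmetric about the origin, so is $K_t$. Theorem 6.2 therefore defines an exact interpolation method of exponent $t$ for finite-dimensional real normed spaces, in which the duality and reiteration theorems hold with equality of norms.
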